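\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Eq}[1]{Eq.~\ref{#1}}

\title{A Short Proof that Gradient Descent Learns\\ a ConvNet with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent routinely minimizes the non-convex objectives of neural networks, but
there are few architectures for which this can be proved. One of them is a ReLU
convolution layer with non-overlapping patches, average pooling and Gaussian inputs.
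Brutzkus and Globerson showed that in this model, randomly initialized gradient descent
reaches population risk $O(\epsilon)$ in $O(1/\epsilon^2)$ iterations. Here we give a short
elementary proof of their theorem. It rests on the observation that the cotangent of the
angle between the current filter and the true one gains at least a fixed amount in every
iteration. The same proof shows that any step size in $(0,1)$ works, and that the number of
iterations is only logarithmic in $1/\epsilon$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural networks are trained by running first-order methods on non-convex objectives. This
is intractable in the worst case, so any explanation of its success must use properties of
the data. \citet{BG17} gave an early and clean example. They exhibited a convolutional
architecture that is NP-hard to learn under arbitrary inputs, and yet is learned by plain
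gradient descent under Gaussian inputs. The latter is their main theorem, and it is the
subject of this paper.

The architecture is the \emph{no-overlap} network. An input $\xx\in\reals^d$, with $d=km$,
is cut into $k$ disjoint patches $\xx[1],\ldots,\xx[k]\in\reals^m$. Given a filter
$\ww\in\reals^m$ and the ReLU function $\sigma(z)=\max\{0,z\}$, the network computes
\begin{equation}
f(\xx;\ww)=\frac1k\sum_{i=1}^k\sigma(\ww\cdot\xx[i]).
\end{equation}
Labels come from an unknown filter $\ww^*$, and the objective is the population risk
\begin{equation}
\ell(\ww)=\E_{\xx\sim N(0,I_d)}\left[\big(f(\xx;\ww)-f(\xx;\ww^*)\big)^2\right].
\label{eq:risk}
\end{equation}
The theorem says that with probability at least $1-\delta$, gradient descent with a
suitable step size, started at a random unit vector, reaches risk $O(\epsilon)$ in
$O(1/\epsilon^2)$ iterations (see Corollary~\ref{cor:original} for the precise statement).

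Two features of $\ell$ stand in the way of a textbook analysis. It is not differentiable at
the origin, and for $k>1$ it has a degenerate saddle on the ray through $-\ww^*$. The
original proof takes several pages to keep the iterates in a region where the theory of
smooth optimization applies, and to translate the conclusion of that theory into a bound
on the risk.

We show that all of this can be avoided. Our contributions are the following:
\begin{itemize}
\item {\bf A Short Proof:} Let $\theta_t$ be the angle between the $t^{th}$ iterate and
$\ww^*$. In Section~\ref{sec:main} we read two inequalities directly off the update rule.
The first says that $\cot\theta_t$ gains at least a constant in each step. The second says
that the distance to $\ww^*$ contracts, up to an error proportional to $\theta_t$.
Iterating them proves the theorem. We use no lower bound on the norm of the iterates, no
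Lipschitz bound on the gradient, no descent lemma and no analysis of approximate critical
points.
\item {\bf A Stronger Guarantee:} The proof applies to every step size $\lambda\in(0,1)$.
It gives risk at most $\epsilon$ at all times after
$O\big(\frac{k}{\lambda}(\frac1\delta+\log\frac1\epsilon)\big)$ iterations, where the
hidden constant is absolute.
\end{itemize}
The only other ingredient is the known formula for $\nabla\ell$. We derive it in
Section~\ref{sec:prelim}, so that the paper is self-contained.

\section{Related Work}
\label{sec:related}

The proof of \citet[Appendix C]{BG17} has five stages. It shows that the angle $\theta_t$
decreases. It bounds the norm of the iterates from below, by a case analysis on $\theta_t$
and $k$. It shows that $\nabla\ell$ is Lipschitz away from the origin. It applies the
descent lemma, with a step size that shrinks with $\delta$, to find an iterate with a small
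gradient. Finally, it shows that such an iterate is close to $\ww^*$. We keep the idea
behind the first stage, which is that each iterate is a positive combination of its
predecessor and $\ww^*$. Once that stage is made quantitative, one application of the
triangle inequality replaces the other four.

Later work on learning convolutional filters broadens the model, but changes the
initialization or the algorithm. \citet{DLT18} obtain a linear rate under conditions on the
patch distribution. They require a starting point within distance $\|\ww^*\|$ of $\ww^*$,
which their random initialization supplies with constant probability. \citet{DLTPS18} also
train the output layer and use weight normalization, \citet{ZSD17} initialize with a tensor
method, and \citet{GKM18} and \citet{CG19} replace the gradient by other update directions.

The case $k=1$ is a single ReLU neuron, and it has been studied extensively. \citet{T17}
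proves convergence with constant probability, and \citet{S17} analyzes initialization at
the origin. \citet{YS20} obtain high probability guarantees for spherically symmetric
inputs, by combining monotonicity of the angle with a lower bound on
$\nabla\ell(\ww)\cdot(\ww-\ww^*)$. Closer to our approach, \citet{LSY22} follow the angle
and the norm separately along gradient flow, and use an upper bound on the norm to bound
the angular speed from below. They pass to gradient descent through a small step size
approximation. Our argument handles the discrete iteration directly, for all $k$.

The cotangent of the angle is the ratio between the component of the iterate along the
target and its orthogonal component. Tracking this ratio is classical for the power method
\citep{GVL13}, and \citet{CCFM19} use it for gradient descent in phase retrieval. The
nearest precedent we know for our key identity (\Eq{eq:identity}) is due to \citet{LH24},
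who derive an exact recurrence of the same kind for the EM algorithm in noiseless mixed
linear regression. What we add is the observation that for no-overlap networks, the
increment of this ratio is bounded below uniformly, however close the iterate is to the
origin or to the saddle.

\section{Preliminaries}
\label{sec:prelim}

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, angles lie in $[0,\pi]$ and
logarithms are natural. As in the original theorem we normalize $\|\ww^*\|=1$; other norms
are treated at the end of Section~\ref{sec:main}. Throughout, $k\ge1$ and
$m\ge2$.\footnote{The condition $m\ge2$ is implicit in the original theorem and cannot be
dropped. For $m=1$ a random unit vector equals $-\ww^*$ with probability $\frac12$. The
iterates then stay on the ray through $-\ww^*$, where $\ell\ge\frac1{2k}$.}

By Jensen's inequality, and because $\sigma$ is $1$-Lipschitz, the risk is controlled by
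the distance to $\ww^*$:
\begin{equation}
\ell(\ww)\le\frac1k\sum_{i=1}^k\E\left[\big((\ww-\ww^*)\cdot\xx[i]\big)^2\right]
=\|\ww-\ww^*\|^2 .
\label{eq:risk_bound}
\end{equation}

To compute the gradient we need one Gaussian integral. It is the derivative of the
arc-cosine kernel of \citet{CS09}, and appears in both \citet{BG17} and \citet{T17}. The
short calculation is given in Appendix~\ref{app:integral}.

\begin{lem}
\label{lem:integral}
Let $\zz\sim N(0,I_m)$ and let $\uu,\vv$ be unit vectors at angle $\theta$. Then
\[
\E\big[\sigma(\vv\cdot\zz)\,\ind{\uu\cdot\zz>0}\,\zz\big]
=\frac{(\pi-\theta)\vv+(\sin\theta)\uu}{2\pi}.
\]
\end{lem}

Summing over pairs of patches recovers the gradient formula of \citet{BG17}.

\begin{lem}
\label{lem:gradient}
Let $\ww\ne\mathbf 0$, let $\uu=\ww/\|\ww\|$ and let $\theta$ be the angle between $\ww$
and $\ww^*$. Then $\ell$ is differentiable at $\ww$, and
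\[
\nabla\ell(\ww)=\frac1{\pi k}\Big[(k-1+\pi)\ww-(k-1+\sin\theta)\uu-(\pi-\theta)\ww^*\Big].
\]
\end{lem}

\begin{proof}
The integrand in \Eq{eq:risk} is differentiable at $\ww$ for almost every $\xx$, and near
$\ww$ it is Lipschitz with the integrable constant $O(\|\xx\|^2)$. By dominated
convergence,
\[
\nabla\ell(\ww)=\frac2{k^2}\sum_{i,j}
\E\Big[\big(\sigma(\ww\cdot\xx[j])-\sigma(\ww^*\cdot\xx[j])\big)\,
\ind{\uu\cdot\xx[i]>0}\,\xx[i]\Big].
\]
By Lemma~\ref{lem:integral} with $\vv=\uu$ and with $\vv=\ww^*$, each of the $k$ terms with
$i=j$ equals $\frac1{2\pi}\big(\pi\ww-(\pi-\theta)\ww^*-(\sin\theta)\uu\big)$. By
independence of the patches, each of the other $k(k-1)$ terms equals
$\frac{\|\ww\|-1}{\sqrt{2\pi}}\cdot\frac{\uu}{\sqrt{2\pi}}=\frac1{2\pi}(\ww-\uu)$. Adding
these gives the formula.
\end{proof}

\section{No-Overlap Networks are Learned with a Constant Step Size}
\label{sec:main}

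We now analyze the iteration $\ww_{t+1}=\ww_t-\lambda\nabla\ell(\ww_t)$ for an arbitrary
step size $\lambda\in(0,1)$. Let $\theta_t$ be the angle between $\ww_t$ and $\ww^*$, and
set
\[
\mu=\frac{\lambda}{\pi k},\qquad \eta=(k-1+\pi)\mu .
\]
Since $k-1+\pi\le\pi k$, we have $0<\mu<\eta\le\lambda<1$. The next lemma describes the
effect of a single step.

\begin{lem}
\label{lem:step}
Suppose that $0<\|\ww_t\|\le1$ and $0<\theta_t<\pi$. Then the same holds at time $t+1$, and
\begin{align}
\cot\theta_{t+1}&\ge\cot\theta_t+\mu\max\{1,\cot\theta_t\},\label{eq:angle}\\
\|\ww_{t+1}-\ww^*\|&\le(1-\eta)\|\ww_t-\ww^*\|+\eta\,\theta_t .\label{eq:distance}
\end{align}
\end{lem}

\begin{proof}
Write $\theta=\theta_t$ and $\uu=\ww_t/\|\ww_t\|$. By Lemma~\ref{lem:gradient},
\begin{equation}
\ww_{t+1}=a\uu+b\ww^*,\qquad
a=(1-\eta)\|\ww_t\|+\mu(k-1+\sin\theta),\qquad b=\mu(\pi-\theta).
\label{eq:update}
\end{equation}
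Both coefficients are positive, and $\sin\theta\le\theta$ gives
$a+b\le1-\eta+\mu(k-1+\pi)=1$. Hence $\|\ww_{t+1}\|\le1$. The component of $\ww_{t+1}$
along $\ww^*$ is $a\cos\theta+b$, and its orthogonal component has length $a\sin\theta>0$.
Therefore $\ww_{t+1}\neq\mathbf 0$, $0<\theta_{t+1}<\pi$, and
\begin{equation}
\cot\theta_{t+1}=\frac{a\cos\theta+b}{a\sin\theta}
=\cot\theta+\frac{\mu}{a}\cdot\frac{\pi-\theta}{\sin\theta}.
\label{eq:identity}
\end{equation}
Here $a\le1$ and $\pi-\theta\ge\sin(\pi-\theta)=\sin\theta$. Also $\pi-\theta\ge\cos\theta$,
since $\pi-\theta>1$ whenever $\cos\theta>0$. This proves \Eq{eq:angle}.

Subtracting $\ww^*$ from \Eq{eq:update} and regrouping gives
\[
\ww_{t+1}-\ww^*=(1-\eta)(\ww_t-\ww^*)
+\mu\Big[(k-1)(\uu-\ww^*)+(\sin\theta)\uu-\theta\ww^*\Big].
\]
As $\|\uu-\ww^*\|=2\sin\frac\theta2\le\theta$, the bracket has norm at most $(k+1)\theta$.
Since $(k+1)\mu\le\eta$, this proves \Eq{eq:distance}.
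\end{proof}

The convergence theorem follows by iterating the two inequalities.

\begin{thm}
\label{thm:main}
Let $\lambda,\delta,\epsilon\in(0,1)$ and let $\ww_0$ be uniform on the unit sphere. With
probability at least $1-\delta$, gradient descent with step size $\lambda$ satisfies
\[
\ell(\ww_t)\le\|\ww_t-\ww^*\|^2\le\epsilon
\qquad\text{for all}\quad
t\ge T:=\frac{10k}{\lambda}\Big(\frac1\delta+\log\frac4\epsilon\Big).
\]
\end{thm}

\begin{proof}
Take $\ww^*$ as the first coordinate vector, and write $\ww_0=\zz/\|\zz\|$ with
$\zz\sim N(0,I_m)$. Almost surely $0<\theta_0<\pi$, and then Lemma~\ref{lem:step} applies at
every step. If $\cot\theta_0=z_1/\|(z_2,\ldots,z_m)\|$ is less than $-1/\delta$, then
$(z_1,z_2)$ lies in the wedge $|z_2|<-\delta z_1$, which has probability
$\frac1\pi\arctan\delta<\delta$. We may therefore assume that $\cot\theta_0\ge-1/\delta$.

Let $n_1=\lceil\frac2{\mu\delta}\rceil$ and $n_2=\lceil\frac1\mu\log\frac4\epsilon\rceil$.
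By \Eq{eq:angle} the cotangent gains at least $\mu$ per step, so $\cot\theta_{n_1}\ge1$.
From then on it is multiplied by at least $1+\mu\ge e^{\mu/2}$ per step. Thus
\[
\theta_t\le\tan\theta_t\le e^{-\mu n_2/2}\le\frac{\sqrt\epsilon}2
\qquad\text{for all } t\ge n_1+n_2 .
\]
For $t\ge n_1+2n_2$, apply \Eq{eq:distance} to the last $n_2$ steps, starting from
$\|\ww_{t-n_2}-\ww^*\|\le2$:
\begin{equation}
\|\ww_t-\ww^*\|\le2(1-\eta)^{n_2}+\frac{\sqrt\epsilon}2
\le2e^{-\mu n_2}+\frac{\sqrt\epsilon}2
\le\frac\epsilon2+\frac{\sqrt\epsilon}2\le\sqrt\epsilon .
\label{eq:final}
\end{equation}
The bound on the risk follows from \Eq{eq:risk_bound}. Finally, rounding adds at most
$3<1/\mu$ to $n_1+2n_2$, so
$n_1+2n_2\le\frac3\mu\big(\frac1\delta+\log\frac4\epsilon\big)\le T$.
\end{proof}

The theorem of Brutzkus and Globerson is a special case.

\begin{cor}[\citealp{BG17}, Theorem 5.2]
\label{cor:original}
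Let $\|\ww^*\|=1$, $\delta>0$ and $0<\epsilon<\frac{\delta\sin\pi\delta}{k}$. For some step
size $\lambda\in(0,1)$, gradient descent started at a uniformly random unit vector reaches
risk $O(\epsilon)$ within $O(1/\epsilon^2)$ iterations, with probability at least
$1-\delta$.
\end{cor}

\begin{proof}
There is nothing to prove if $\delta\ge1$. Otherwise $1\le k<k/\delta<1/\epsilon$, and
Theorem~\ref{thm:main} with $\lambda=\frac12$ gives risk at most $\epsilon$ with
$T\le\frac{20}\epsilon\big(1+\log\frac4\epsilon\big)\le\frac{80}{\epsilon^2}$.
\end{proof}

Both constants here are absolute, whereas the original $O(\epsilon)$ hides a factor of $d$.
Theorem~\ref{thm:main} also shows that risk below $\frac1{4k^5d}$, which \citet{BG17} prove
NP-hard to attain for general inputs, is reached for Gaussian inputs in
$O\big(k(\frac1\delta+\log d)\big)$ iterations.

We close this section by removing the normalization of $\ww^*$. For any
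$\ww^*\ne\mathbf 0$, the rescaled iterates $\ww_t/\|\ww^*\|$ are, by homogeneity, gradient
descent iterates for the filter $\ww^*/\|\ww^*\|$ with the same step size. They start in
the ball of radius $R=\max\{1,1/\|\ww^*\|\}$ and stay there, because now
$a+b\le(1-\eta)R+\eta\le R$. So \Eq{eq:angle} holds with $\mu/R$ in place of $\mu$, and
\Eq{eq:distance} is unchanged. Define $n_1$ and $n_2$ with $\mu/R$ as well. The first term
in \Eq{eq:final} is then at most $2R(\epsilon/4)^R\le\epsilon/2$, and we get
$\ell(\ww_t)\le\epsilon\|\ww^*\|^2$ for all $t\ge RT$.

\section{Discussion}
\label{sec:discussion}

The convergence theorem appears delicate because of the singularity at the origin and the
degenerate saddle. \Eq{eq:identity} explains why neither needs separate treatment. The norm
of the iterate enters only through the denominator $a$, so a shorter iterate turns towards
$\ww^*$ faster. Near the saddle the angle does move slowly, by an amount of order
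$\mu(\pi-\theta)^2$ per step. However, the derivative of the cotangent is
$-1/\sin^2\theta$, which compensates for exactly this slowdown.

The proof depends on the update being a combination of $\ww_t$ and $\ww^*$ alone. This
fails when the patches overlap, and in that case gradient descent can be trapped with
constant probability \citep[Section 7]{BG17}. Like the original theorem, ours concerns the
population risk. It would be interesting to see whether the two inequalities of
Lemma~\ref{lem:step}, with error terms added, give an equally short analysis of the
empirical risk.

\appendix

\section{Proof of Lemma \ref{lem:integral}}
\label{app:integral}

Fix a two-dimensional subspace containing $\uu$ and $\vv$. The component of $\zz$
orthogonal to it has mean zero and is independent of $(\uu\cdot\zz,\vv\cdot\zz)$, so it
contributes nothing. Identify the subspace with $\mathbb C$ so that $\vv=1$ and
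$\uu=e^{i\theta}$. The projection of $\zz$ is $\rho e^{i\phi}$, where $\E[\rho^2]=2$ and
$\phi$ is uniform on $(-\pi,\pi]$ and independent of $\rho$. Both inner products are
positive exactly when $\theta-\frac\pi2<\phi<\frac\pi2$. The expectation therefore equals
\[
\frac1{2\pi}\int_{\theta-\pi/2}^{\pi/2}2\cos\phi\;e^{i\phi}\,d\phi
=\frac1{2\pi}\int_{\theta-\pi/2}^{\pi/2}\big(1+e^{2i\phi}\big)\,d\phi
=\frac{(\pi-\theta)+e^{i\theta}\sin\theta}{2\pi},
\]
which is the claimed vector. \hfill$\square$

\end{document}
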